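# Safe Data Nonlinearities for LMS on a Tapped Delay Line: Rigidity under Reversal Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—We examine the LMS algorithm on an $N$ tap delay line with a vector data nonlinearity that is locally bounded, points downhill on some sphere, and commutes with reversal of the taps. Such a function is called safe if it passes Sethares' eigenvalue test on every persistently exciting periodic input. For $N\ge6$, with no continuity assumed, every safe function is a fixed matrix times a combination of the regressor and its time reversal, except on explicit cones. Near the identity, this structure is also sufficient. For $N\ge7$ and continuous, everywhere downhill functions, requiring one range of step sizes to serve all periodic inputs of a given amplitude leaves only normalized, preconditioned gradients outside the cones. Consequently, some algorithms pass the eigenvalue test on every exciting periodic input, yet at every small step size diverge on some such input of fixed amplitude. Examples include quantized regressors, partial updates, and split filters.**

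## I. Introduction

Many variants of LMS replace the regressor by a nonlinear function of it, either to save computation or to reweight the data. Sethares [1], building on the analysis of the signed regressor algorithm [2], gave an eigenvalue test for the local stability of such algorithms. He showed that with three or more taps, essentially every nonlinearity applied entry by entry fails the test on some input, and he warned against altering the gradient. Yet normalization alters it harmlessly, and his counterexample does not reach vector quantizers, partial updates, or other functions of the whole regressor. Which data functions are harmless?

The difficulty lies in the delay line. Each regressor shares all but one sample with its predecessor, so a badly treated regressor cannot be repeated without passing through many others. Rupp [3] studies worst case divergence of updates that are not parallel to the regressor, and his examples show that restricting the inputs can remove it. Counterexamples for sign-based gradient methods [4] and the recent rigidity theorem for gradient aggregation [5] choose their data freely. So does Kakutani's characterization of Euclidean space by contractive projections [6], which is the geometric model for such results.

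This paper treats locally bounded, downhill functions that commute with reversal of the taps. This symmetry is shared by all the data functions in the examples of [1]. There are two main results.

- For $N\ge6$, a function that passes the test on all exciting periodic inputs must have the form $P(\phi(X)X+\psi(X)JX)$ outside certain cones. Here $P$ is a constant matrix and $J$ reverses the taps. The reversed term is a real freedom, and near the identity the characterization is exact.
- For $N\ge7$ and continuous, everywhere downhill functions, this freedom disappears if the step size must be chosen knowing only the amplitude of the input. The function must then equal $\phi(X)PX$ outside the cones, with $P$ symmetric positive definite.

Adapting the symmetric and antisymmetric parts of a filter separately is the idea behind split filters [7], [8]. What appears to be new is that stability forces this structure. The second result concerns a resonant instability that the eigenvalue test cannot detect.

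Section II formulates the problem, and Section III gathers the tools. Sections IV and V prove the two results and their converses. Section VI applies them, and the final section lists what remains open.

## II. Problem Formulation

The parameter error obeys

$$W_{k+1}=W_k-\mu F(X_k)e_k,\qquad e_k=X_k\cdot W_k, \tag{2.1}$$

where $X_k=(x_k,\dots,x_{k-N+1})^T$ is the regressor, or *window*, of a scalar input. For a periodic input, let

$$M=\sum F(X_k)X_k^T,\qquad R=\sum X_kX_k^T,$$

summed over one period. An *exciting input* is a periodic input with $R>0$.

The transition matrix over a period is $I-\mu M+O(\mu^2)$. For small $\mu$, the algorithm is therefore exponentially stable if all eigenvalues of $M$ have positive real part, and unstable if one has negative real part. This is the test of [1]. It also decides local stability when $e_k$ is replaced by $g(e_k)$ with $g(0)=0$ and $g'(0)>0$.

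*Definition:* $F$ is **safe** if, for every exciting input, all eigenvalues of $M$ have positive real part. $F$ is **uniformly safe** if for every $b$ there is a $\mu^*>0$ such that $e_k\to0$ for all $\mu\in(0,\mu^*)$, all $W_0$, and all periodic inputs with $|x_k|\le b$, exciting or not.

LMS has both properties. Let $J$ be the reversal matrix, and let $E^+$ and $E^-$ be the spaces of symmetric and antisymmetric vectors. For a parity $\sigma=\pm$, write $X^\sigma=(X+\sigma JX)/2$ and $F^\sigma(X)=(F(X))^\sigma$. Some data functions of interest are:

*Example 1 (Quantized Regressor):* $F(X)$ is a scalar gain times an element of a finite codebook. The signed regressor is one case.

*Example 2 (Partial Update [9]):* $F$ keeps the entries whose magnitude is at least the $n$th largest, where $1\le n\le N-2$, and sets the others to zero.

*Example 3 (Symmetric Treatment of the Taps):* $F$ commutes with all permutations and sign changes of the entries.

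*Example 4 (Separately Normalized Split Filter):* $F(X)=\sum_\sigma X^\sigma/(1+|X^\sigma|^2)$.

## III. Background

### A. Sinusoidal Inputs

Identify $v\in\mathbb R^N$ with the polynomial $v(z)=\sum_{j=0}^{N-1}v_jz^j$. Fix $\sigma$, and let $d=\dim E^\sigma$ and $m=d-1$. Let $q$ be whichever of $1$, $1+z$, $1-z$, $1-z^2$ has parity $\sigma$ and degree $N-1-2m$. The elements of $E^\sigma$ are

$$v(z)=q(z)\,z^m\,p\big((z+z^{-1})/2\big),\qquad \deg p\le m. \tag{3.1}$$

Let $\mathcal V^\sigma$ be the open connected cone in $E^\sigma$ consisting of

$$v(z)=v_0\,q(z)\prod_{i=1}^m(1-2z\cos\omega_i+z^2), \tag{3.2}$$

with $v_0>0$ and distinct $\omega_i\in(0,\pi)$.

For such $v$, the solutions of $v\cdot X_k=0$ are sums of sinusoids with frequencies $\omega_i$ and of the *real modes* (constant or alternating) belonging to the roots of $q$. Let $c^+(\omega)$ and $c^-(\omega)$ have entries $\cos\omega(j-\frac{N-1}2)$ and $\sin\omega(j-\frac{N-1}2)$. Each $X\in v^\perp$ is uniquely

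$$X=\sum_{i=1}^m\big(\alpha_ic^\sigma(\omega_i)+\beta_ic^{-\sigma}(\omega_i)\big)+\text{real modes}. \tag{3.3}$$

The $c^\sigma(\omega_i)$ form a basis of $v^\perp\cap E^\sigma$. The other vectors form a basis of $E^{-\sigma}$.

A time shift rotates each pair $(\alpha_i,\beta_i)$ through $\omega_i$ and negates the alternating mode. The *torus* $\mathbb T(X,v)$ is the set obtained from $X$ by rotating the pairs independently and optionally negating the alternating mode. It contains $JX$.

### B. The Rigid Regions

The binomial filters $h_j(z)=(1-z)^j(1+z)^{N-1-j}$, $0\le j<N$, form a basis, and $h_j$ has parity $(-1)^j$. Put $\xi_j(X)=h_j\cdot X$ and define the open set

$$\mathcal R^\sigma=\{X:\text{ the }\xi_j(X)\text{ with }(-1)^j=\sigma\text{ include a positive and a negative value}\}.$$

Its complement, the *exceptional cone*, occupies two of the $2^d$ orthants in these coordinates. Let $\rho_\sigma(X)=\min_{(-1)^j=\sigma}|\xi_j(X)|$ on the exceptional cone, and let $\rho_\sigma=0$ on $\mathcal R^\sigma$.

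*Lemma 1:*

1. $X\in\mathcal R^\sigma$ if and only if $X^\sigma\ne0$ and $v\cdot X=0$ for some $v\in\mathcal V^\sigma$.
2. There is a $C$, depending only on $N$, such that for every periodic or finitely supported input and every $v\in\mathbb R^N$,

$$\sum_\sigma|v^\sigma|^2\sum_k\rho_\sigma(X_k)^2\le C\,v\cdot Rv. \tag{3.4}$$

For finitely supported inputs, the sums over $k$, including that in $R$, extend over all time.

*Proof:* Since

$$1-2yz+z^2=\tfrac{1+y}2(1-z)^2+\tfrac{1-y}2(1+z)^2,$$

each $v\in\mathcal V^\sigma$ is a combination of all the $h_j$ of parity $\sigma$, with positive weights summing to $v_0$. Each of these $h_j$ lies in the closure of $\mathcal V^\sigma$. Part 1 follows by connectedness.

The matrix $R$ is symmetric Toeplitz, so it commutes with $J$. Hence it suffices to prove (3.4) for nonzero $v\in E^\sigma$.

Let $\zeta_i$ be the roots of $p$ in (3.1), and let $y_i$ be the point of $[-1,1]$ nearest to $\zeta_i$. Put $y_i=0$ for $\deg p<i\le m$. Considering $|\zeta_i|\le2$ and $|\zeta_i|>2$ separately gives

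$$(1+|\zeta_i|)\,|y-y_i|\le6|y-\zeta_i|\qquad(-1\le y\le1).$$

Also, $|v|$ is at most a constant times $\prod(1+|\zeta_i|)$ times the magnitude of the leading coefficient of $p$. Thus $\tilde v=q\prod_{i=1}^m(1-2y_iz+z^2)$ satisfies $|v|\,|\tilde v(z)|\le C'|v(z)|$ on the unit circle. Since $\tilde v$ is a convex combination of the $h_j$ of parity $\sigma$, we have $\rho_\sigma(X)\le|\tilde v\cdot X|$. Parseval's identity gives (3.4). ■

The polynomials $(1\pm z^j)(1\pm\sigma z^{N-1-j})$ lie in the closure of $\mathcal V^\sigma$. Testing $X$ against them shows that

$$X\in\mathcal R^\sigma\ \text{ whenever an interior entry of }X^\sigma\text{ exceeds its end entries in magnitude.} \tag{3.5}$$

### C. Two Category Theorems

A set is *residual* if it contains a countable intersection of dense open sets.

Fort's theorem [10] implies that a set-valued map from an open subset of Euclidean space into a compact metric space, with nonempty values and closed graph, is lower semicontinuous on a residual set.

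The Kuratowski–Ulam theorem [11], applied in local coordinates, implies that a surjective submersion between manifolds takes residual sets to residual sets. Preimages of residual sets are also residual.

## IV. The Structure of Safe Data Functions

### A. Assumptions

a) $F$ is bounded on bounded sets, and there are $r,\kappa>0$ with $X\cdot F(X)\ge\kappa$ whenever $|X|=r$.

b) $F(JX)=JF(X)$.

In Section V we also assume

c) $F$ is continuous at every $X\ne0$, and $X\cdot F(X)>0$ there.

Call $F$ **split** if there are an invertible matrix $P$ commuting with $J$ and functions $\phi_\pm\ge0$ such that

$$F^\sigma(X)=\phi_\sigma(X)PX^\sigma\qquad\text{for all }X\in\mathcal R^\sigma,\ \sigma=\pm. \tag{4.1}$$

On $\mathcal R=\mathcal R^+\cap\mathcal R^-$, this reads $F(X)=P(\phi X+\psi JX)$, with $\phi=(\phi_++\phi_-)/2$ and $\psi=(\phi_+-\phi_-)/2$.

### B. Isolating a Single Window

The first step is to build inputs on which only one window and its reversal produce an appreciable error.

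*Lemma 2:* Assume a and b, and suppose that no exciting input gives $M$ an eigenvalue with negative real part. Then for each $v\in\mathcal V^\sigma$ there is a unit vector $u\in E^\sigma$ such that

$$(u\cdot F(X))(v\cdot X)\ge0\qquad\text{for all }X\in\mathbb R^N. \tag{4.2}$$

*Proof:* Let $\mathcal C$ be the closure of the set of positive multiples of the matrices $M$ of periodic inputs. Concatenate long stretches of any given periodic inputs, append an isolated impulse, and repeat periodically. The result is exciting, and the joins contribute only a bounded amount to $M$. Hence $\mathcal C$ is a convex cone, and none of its members has an eigenvalue with negative real part.

Reversing time replaces $M$ by $JMJ$. So $\bar M=(M+JMJ)/2$ lies in $\mathcal C$ whenever $M$ does, and $\bar Mv=(Mv)^\sigma$. The convex cone $\{(Mv)^\sigma:M\in\mathcal C\}$ therefore omits $-v$ and lies in a half space of $E^\sigma$. This gives a unit $u\in E^\sigma$ with $u\cdot Mv\ge0$ for all $M\in\mathcal C$.

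Suppose first that $\omega_1,\dots,\omega_m,\pi$ are rationally independent. Given $X$, extend it in both directions to a sequence with $X_0=X$ and $v\cdot X_k=0$ for $k\ne0$. Each tail is a bounded sum of modes.

By Kronecker's theorem, there are arbitrarily large times $n$ at which all the sinusoids of the right tail are nearly at their peaks. The real modes are even about every integer. Hence, given $\epsilon>0$, we can arrange that $|x_{n+j}-x_{n-j}|<\epsilon$ for $|j|<N$. Choose a time $-n'$ in the left tail in the same way.

Reflect the segment $x_{-n'},\dots,x_n$ repeatedly about its endpoints. One period of this input contains the windows $X$ and $JX$. All its other windows are orthogonal to $v$, except for at most $2N$ that straddle an endpoint. These have inner product $O(\epsilon)$ with $v$. By a and b,

$$0\le u\cdot Mv=2(u\cdot F(X))(v\cdot X)+O(\epsilon).$$

Let $\epsilon\to0$. The remaining $v$ follow by density and compactness of the unit sphere. ■

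### C. Rigidity

**Theorem 1:** Let $N\ge6$, and let $F$ satisfy a and b. Then at least one of the following holds:

i) $F$ is split.

ii) For some exciting input, $M$ has an eigenvalue with negative real part.

iii) For some exciting input and some $u\ne0$, $u\cdot F(X_k)=0$ for all $k$.

In particular, every safe $F$ satisfying a and b is split.

*Proof:* Suppose that ii and iii fail. Fix $\sigma$ and write $E=E^\sigma$ and $\mathcal V=\mathcal V^\sigma$. Note that $d\ge3$. Let $U(v)$ be the set of unit $u\in E$ satisfying (4.2). This map has closed graph, and its values are nonempty by Lemma 2. Call $v$ *good* if $U$ is lower semicontinuous at $v$. By Fort's theorem, the good points form a residual cone.

*Step 1 (Dependence is preserved).* Let $u\in U(v)$. By a, $u\cdot F(X)>0$ for all $X$ near $ru$ on the sphere $|X|=r$. So $v\cdot X\ge0$ there, which forces

$$u\cdot v>0. \tag{4.3}$$

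Now let $v$ be good, and let $v\cdot X=0$ with $X^\sigma\ne0$. Approaching $v$ through $v\pm X^\sigma/n$ in (4.2) gives

$$u\cdot F(X)=0\qquad\text{for all }u\in U(v). \tag{4.4}$$

For any subspace $L\subset E$, the vectors $F^\sigma(X)$ with $X\in L$ and $|X|=r$ span at least $\dim L$ dimensions. Otherwise some such $X$ would be orthogonal to all of them, contradicting a. Taking $L$ to be the orthogonal complement of a set of good points, (4.4) shows that

$$\text{if good points span }n\text{ dimensions, their sets }U(v)\text{ span at most }n. \tag{4.5}$$

By (4.3) and (4.5), $U(v)$ is a single vector $u(v)$ at each good point. Since the graph is closed, $u$ is continuous on the good points.

*Step 2 (Nondegeneracy).* We claim that the images $u(v)$ of the good points of any nonempty open $V\subset\mathcal V$ span $E$. If not, choose $V$ so that their span $Z$ has the least possible dimension, which is at most $d-1$. Every nonempty open subset of $V$ then gives the same span.

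Consider the $(d-1)$-tuples of good points of $V$ whose images span $Z$. They are dense, since their members can be chosen one at a time. They are relatively open among good tuples, by continuity. Hence they are residual in $V^{d-1}$.

Let $O$ be the open set of $X$ with $X^\sigma\ne0$ for which $X^\perp$ meets $V$. Consider the manifold of all $(X,v_1,\dots,v_{d-1})$ with $X\in O$ and with independent $v_i\in V\cap X^\perp$. It projects by surjective submersions onto $O$ and onto the independent tuples. By Section III-C, a residual set of $X\in O$ are orthogonal to a good tuple whose images span $Z$. For these $X$, (4.4) gives $F(X)\perp Z$.

Choose $v\in V$ whose frequencies are rational multiples of $\pi$. A generic solution of $v\cdot X_k=0$ is periodic and has all its windows in $O$. Let $t\ge N$ be a period. A generic nearby $t$-periodic input is exciting and has all its windows in the residual set just found. This gives iii, a contradiction.

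*Step 3 (Linearity on a ball).* Work within an open convex subcone of $\mathcal V$. By Step 2, choose good $v_1,\dots,v_d$ with independent images. They form a basis by (4.5).

By Step 2 and continuity, the good points whose images avoid a given hyperplane are dense and relatively open. So, after rescaling the $v_i$, we may assume that $s=\sum v_i$ is good and that $u(s)$ has no zero coordinate in the basis $u(v_i)$. After a small generic perturbation of the $v_i$, we may also assume that all their nonzero combinations with nonnegative integer coefficients are good.

Choose an invertible $A$ on $E$ such that $Av$ is parallel to $u(v)$ for $v=v_1,\dots,v_d,s$. Call a good point *aligned* if it has this property. By (4.5), a good point is aligned if it spans the intersection of two subspaces that are each spanned by aligned points.

For a nonempty proper set $S$ of indices, $\sum_{i\in S}v_i$ spans

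$$\operatorname{span}\{v_i:i\in S\}\cap\operatorname{span}\{s,\ v_j:j\notin S\},$$

so it is aligned. Since $d\ge3$, the vector $s+v_2$ spans

$$\operatorname{span}\{s,v_2\}\cap\operatorname{span}\{v_1+v_2,\ v_2+\dots+v_d\},$$

so it too is aligned. Thus replacing $v_1$ by $v_1+v_2$ gives another basis whose members and sum are aligned. The same is true for any pair of indices. By Euclid's subtraction algorithm, every nonzero combination with nonnegative integer coefficients is aligned.

The rays through these points are dense in an open cone. By (4.3), the sign relating $u(v)$ to $Av$ is that of $v\cdot Av$. Replacing $A$ by $-A$ if necessary and taking limits, we obtain an open ball $\Delta\subset\mathcal V$ on which $Av/|Av|\in U(v)$.

*Step 4 (Extension).* We use an elementary fact. If $y\ne0$ and $(y'\cdot w)(y\cdot w)\ge0$ for all $w$ in an open set meeting $y^\perp$, then $y'$ is a nonnegative multiple of $y$.

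Put $P=A^{-T}$ on $E$. By this fact and (4.2), $F^\sigma(X)=\phi PX$ with $\phi\ge0$ on the open cone $\Gamma$ of nonzero $X\in E$ for which $X^\perp$ meets $\Delta$. Moreover, $\phi>0$ when $|X|=r$.

Let $v\in\mathcal V$ be arbitrary and $u\in U(v)$. Then $(P^Tu\cdot X)(v\cdot X)\ge0$ on $\Gamma$. Since $d\ge3$, $\Gamma$ meets $v^\perp$. Hence $u=Av/|Av|$.

So (4.2) holds with this $u$ throughout $\mathcal V$. Lemma 1 and the elementary fact now give (4.1). ■

*Remarks:*

a) In case ii, the weights diverge exponentially for all small $\mu$. In case iii, one combination of the weights is never updated, although the input is exciting.

b) By (4.3), the matrix constructed in the proof satisfies

$$v\cdot P^{-1}v>0\qquad(v\in\mathcal V^\pm). \tag{4.6}$$

c) Step 3 is the classical Möbius net argument for the fundamental theorem of projective geometry. For a local version for continuous maps, see [12].

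### D. The Converse

**Theorem 2:**

1. If $P$ is symmetric positive definite and $|\psi(X)|<1$ for all $X$, then $F(X)=P(X+\psi(X)JX)$ is safe.
2. There is an $\epsilon>0$, depending only on $N$, such that $F(X)=P\sum_\sigma\big(\phi_\sigma(X)X^\sigma+G_\sigma(X)\big)$ is safe whenever $\|P-I\|\le\epsilon$, $|\phi_\sigma-1|\le\epsilon$, $G_\sigma(X)\in E^\sigma$, and $|G_\sigma|\le\epsilon\rho_\sigma$.
3. For $N\ge6$, there is an $\epsilon'>0$ with the following property. If $F$ satisfies b, $F(0)=0$, and $F(X)-X$ has Lipschitz constant at most $\epsilon'$, then $F$ is safe if and only if it is split.

*Proof:* Write $M=PM_0$. In part 1, $JRJ=R$ and the Cauchy–Schwarz inequality give

$$v\cdot M_0v\ge\big(1-\max_k|\psi(X_k)|\big)\,v\cdot Rv. \tag{4.7}$$

In part 2, Cauchy–Schwarz and (3.4) give $|v^*(M_0-R)v|\le C''\epsilon\,v^*Rv$ for all complex $v$. An eigenvalue of $M$ with eigenvector $v$ equals $v^*M_0v/v^*P^{-1}v$. This has positive real part in part 1, and also in part 2 when $\epsilon$ is small.

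In part 3, necessity is Theorem 1. For sufficiency, scale each block of $P$ to have norm one. By continuity, $F^\sigma(X^{-\sigma})$ is a multiple of $PY$ for every $Y\in\mathcal R^\sigma\cap E^\sigma$, so it vanishes. Therefore

$$|\phi_\sigma PX^\sigma-X^\sigma|\le\epsilon'|X^\sigma|\qquad\text{on }\mathcal R^\sigma.$$

As $\epsilon'\to0$, any limit of the blocks of $P$ has an open set of eigenvectors with nonnegative eigenvalues. Hence $P\to I$ and $\phi_\sigma\to1$, uniformly over all such $F$.

For $X\notin\mathcal R^\sigma$, set the coordinate $\xi_j$ attaining $\rho_\sigma(X)$ to zero. This gives a point $X'$ in the closure of $\mathcal R^\sigma$ with $|X-X'|=O(\rho_\sigma(X))$. There $F^\sigma(X')=\phi'PX'^\sigma$ with $\phi'$ near one. The Lipschitz bound gives $|F^\sigma(X)-\phi'PX^\sigma|\le o(1)\rho_\sigma(X)$, so part 2 applies. ■

Part 2 shows that the exceptional cones cannot be made smaller, since arbitrary small changes are allowed in their interiors.

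## V. Choosing the Step Size Before the Input

Safety lets the step size depend on the input. Uniform safety does not, and it is much more restrictive.

**Theorem 3:** Let $N\ge7$, and let $F$ be uniformly safe and satisfy a, b, and c. Then there is a symmetric positive definite $P$ such that

$$F(X)=\phi(X)PX,\quad\phi(X)>0,\qquad\text{for all }X\in\mathcal R^+\cup\mathcal R^-. \tag{5.1}$$

The proof uses two lemmas. In both, $F$ satisfies b, c, (4.1), and (4.6). In particular, $\phi_\sigma$ is continuous on $\mathcal R^\sigma$.

### A. A Resonant Instability

A *carrier* for $v\in\mathcal V^\sigma$ is a periodic solution of $v\cdot X_k=0$ whose windows span $v^\perp$ and all have $X_k^\sigma\ne0$.

Put $u=P^{-T}v$ and $H=u^\perp$. By (4.6), $v\notin H$. By (4.1),

$$u\cdot F(X)=\phi_\sigma(X)\,v\cdot X\qquad(X\in\mathcal R^\sigma). \tag{5.2}$$

Hence the transition matrix $\Phi$ over one period of a carrier fixes $v$ and maps $H$ into itself.

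*Lemma 3:* Fix a carrier and a step size for which $\Phi^n\to0$ on $H$. Suppose that two windows $X,X'$ of the carrier violate

$$\phi_\sigma(X)\,X\cdot F(X')=\phi_\sigma(X')\,X'\cdot F(X). \tag{5.3}$$

Then there are exciting inputs, arbitrarily close to the carrier, whose transition matrices have an eigenvalue of magnitude greater than one.

*Proof:* By construction. Write $F_k=F(X_k)$ and $\phi_k=\phi_\sigma(X_k)$ along the carrier. Since every trajectory in $H$ tends to zero, the $F_k$ span $H$.

A *loop* is a solution of $w_{k+1}=w_k-\mu F_k\eta_k$, with freely chosen scalars $\eta_k$, that starts and ends at zero and lasts a whole number of periods. Put $a_k=\eta_k-X_k\cdot w_k$. Define the *cost* of the loop as $\sum\phi_ka_k\eta_k$ and its *defect* as $\sum a_kX_k\in v^\perp$.

First we find a loop of negative cost, using the familiar commutator construction of nonlinear control. For a sequence $\eta$ lasting one period, let

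$$B(\eta)=-\mu\sum\eta_kF_k,\qquad D(\eta)=\sum\phi_k\eta_kX_k.$$

Applied from $w$, this sequence moves the state by $B(\eta)$. It costs $-D(\eta)\cdot w$ plus a term independent of $w$. Applying $n$ periods each of $\eta,\eta',-\eta,-\eta'$ gives a loop of cost

$$n^2\big[D(\eta)\cdot B(\eta')-D(\eta')\cdot B(\eta)\big]+O(n).$$

Take $\eta$ and $\eta'$ to be unit impulses at the two offending windows, in the appropriate order. The cost is negative for large $n$. Fix such a loop.

Next we cancel its defect. Append a loop that moves to $w^*\in H$ in one period, using controls linear in $w^*$, rests for $l$ periods with $\eta=0$, and returns in one period. Its cost is $O(|w^*|^2)$. Its defect is $-lRw^*+Lw^*$, where $L$ is linear and independent of $l$. Since $R$ maps $H$ bijectively onto $v^\perp$, some $w^*=O(1/l)$ cancels the original defect. For large $l$, we obtain a loop of some length $t\ge N$ with negative cost and zero defect.

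The map $y\mapsto(v\cdot Y_k)$ on $t$-periodic sequences is circulant, so its range is the orthogonal complement of its kernel. This kernel is spanned by the shifts of the carrier. Zero defect therefore gives a $t$-periodic $y$ with $v\cdot Y_k=a_k$.

Apply the input $x+\delta y$ with small $\delta>0$, and let $\Phi_\delta$ be its transition matrix over $t$ steps. The eigenvalue 1 of $\Phi_0$ is simple. Hence $\Phi_\delta$ has a real eigenvalue $\lambda_\delta\to1$ with eigenvector $v+z_\delta$, where $z_\delta\in H$ and $z_\delta\to0$. Along the trajectory from this eigenvector, $e_k=O(\delta+|z_\delta|)$, and (5.2) gives

$$(\lambda_\delta-1)\,u\cdot v=-\mu\delta\sum_k\phi_\sigma(X_k+\delta Y_k)\,a_ke_k. \tag{5.4}$$

Since also $(\Phi_\delta-I)v=O(\delta)$, it follows that $(\Phi_\delta-I)z_\delta=O(\delta)$. As $\Phi_0-I$ is injective on $H$, we get $z_\delta=O(\delta)$, and then $\lambda_\delta-1=O(\delta^2)$.

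Every limit point of $(W_k-v)/\delta$ is thus a $t$-periodic solution in $H$ of

$$w_{k+1}=w_k-\mu F_k(a_k+X_k\cdot w_k).$$

This solution is unique, so it is the constructed loop, and $e_k/\delta\to\eta_k$. By (5.4),

$$(\lambda_\delta-1)\,u\cdot v=-\mu\delta^2\big(\text{cost}+o(1)\big)>0.$$

A further small perturbation makes the input exciting and preserves the instability. ■

### B. Only the Gradient Avoids It

*Lemma 4:* If $N\ge7$ and (5.3) holds on all carriers of both parities, then (5.1) holds.

*Proof:* Let $v\in\mathcal V^\sigma$, $X\in v^\perp$, and $X'\in\mathbb T(X,v)$, with $X^\sigma$ and $X'^\sigma$ nonzero. Perturb the frequencies to be rationally independent together with $\pi$. Kronecker's theorem then supplies a time shift, of the required parity, that carries $X$ close to $X'$. Keeping this shift fixed, perturb the frequencies to rational multiples of $\pi$ and the coefficients to generic values. Thus $X$ and $X'$ are approximated by windows of a carrier, and (5.3) holds for them by continuity.

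It also holds with $JX'$ in place of $X'$. By b, adding and subtracting gives

$$\phi_\sigma(X)\,X^\tau\cdot F(X')=\phi_\sigma(X')\,X'^\tau\cdot F(X),\qquad\tau=\pm. \tag{5.5}$$

*Step 1 ($P$ is symmetric positive definite).* For nonzero $X\in v^\perp\cap E^\sigma$, assumption c gives $\phi_\sigma(X)>0$ and $X\cdot PX>0$. If all the $\alpha_i$ of $X$ are nonzero, the parts $X'^\sigma$ of nearby points of its torus span $v^\perp\cap E^\sigma$.

By (5.5) with $\tau=\sigma$, the bilinear form of $P-P^T$ therefore vanishes on $v^\perp\cap E^\sigma$. As $v$ varies, this covers an open set of pairs in $E^\sigma$. So $P$ is symmetric.

Its form is positive on $v^\perp\cap E^\sigma$. By (4.6), it is also positive on the $P$-orthogonal complement, which is spanned by $P^{-1}v$. So $P>0$.

*Step 2 (The two gains are proportional).* Let $\gamma=\phi_+/(\phi_++\phi_-)$, which is continuous on $\mathcal R$. Taking $\sigma=+$ and $\tau=-$ in (5.5) gives

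$$\big[\phi_+(X)\phi_-(X')-\phi_+(X')\phi_-(X)\big]\,X^-\cdot PX'^-=0.$$

The last factor is positive for $X'$ near $X$. So $\gamma$ is locally constant along the tori of $\mathcal V^+$. We show that their tangents generically span $\mathbb R^N$.

Fix $X^+\in\mathcal R^+\cap E^+$ that is not a multiple of any $c^+(\omega)$. As $v$ ranges over $\mathcal V^+\cap(X^+)^\perp$, infinitely many frequencies occur in (3.3) with a nonzero coefficient $\alpha_i$. Otherwise we could choose $v$ to avoid all of them, and (3.3) would give $X^+=0$.

Let $\omega=\omega_1$ be such a frequency, with $\alpha_1\ne0$ for the filter $v$. Since $\dim E^+\ge4$, there is a second $v'\in\mathcal V^+$, not proportional to $v$, that is orthogonal to both $X^+$ and $c^+(\omega)$. The two tori through $X$ have tangents

$$\alpha_1c^-(\omega)-\beta_1c^+(\omega),\qquad\alpha_1'c^-(\omega)-\beta_1'c^+(\omega).$$

Here $\beta_1$ and $\beta_1'$ are linear functionals of $X^-$, and they are independent. Indeed, both equal one at $c^-(\omega)$. If $\omega'$ is a frequency of $v'$ but not of $v$, then $\beta_1'$ vanishes at $c^-(\omega')$. The functional $\beta_1$ does not, because $c^-(\omega'),c^-(\omega_2),\dots,c^-(\omega_m)$ and any real mode form a basis of $E^-$.

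So, for $X^-$ off a hyperplane, the two tangents span the plane of $c^\pm(\omega)$. Any $\lceil N/2\rceil$ such planes span $\mathbb R^N$, since a nonzero polynomial of degree less than $N$ has fewer than $N$ roots.

Each tangent is the velocity of a smooth family of local maps that preserve $\gamma$: choose a filter $v(Y)\perp Y$ smoothly, and rotate one pair of $Y$. Composing $N$ such maps and applying the inverse function theorem shows that $\gamma$ is constant near $X$. This holds for all $X^-\in\mathcal R^-\cap E^-$ off finitely many hyperplanes.

A continuous function on a connected open set is constant if it is locally constant off a proper algebraic set. The sets $\mathcal R^\pm\cap E^\pm$ are connected, since their dimensions are at least three. Hence $\gamma$ is independent of $X^-$, first for the chosen $X^+$ and then for all $X^+$ by continuity. As a function of $X^+$, it is locally constant off the multiples of the $c^+(\omega)$. These lie in the proper algebraic set $(x_0+x_2)x_2=(x_1+x_3)x_1$. So $\gamma$ is constant.

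Since $\phi_\sigma>0$ near $\mathcal R^\sigma\cap E^\sigma$, we have $0<\gamma<1$. Rescaling one block of $P$ gives $\phi_+=\phi_->0$ on $\mathcal R$.

*Step 3 (The rest of $\mathcal R^\sigma$).* Let $X\in\mathcal R^\sigma$, choose $v\in\mathcal V^\sigma$ orthogonal to it, and put $\tau=-\sigma$. We must show that

$$Y=F^\tau(X)-\phi_\sigma(X)PX^\tau$$

vanishes. By continuity, we may assume that all modes are present in $X$. By (5.5) and Step 2, $Y$ is orthogonal to $\mathbb T(X,v)\cap\mathcal R$.

The functionals $\xi_1,\dots,\xi_4$ vanish on the real modes, and two of them have parity $\tau$. These two are therefore independent as functions of the $\beta_i$. Suitable small $\beta_i$ give them opposite signs while leaving the $\alpha_i$ nonzero. Hence every component of the torus meets the open set $\mathcal R$.

By analyticity, $Y$ is orthogonal to the whole torus, which spans $v^\perp\supset E^\tau$. So $Y=0$. Positivity of the gain follows from c. ■

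*Proof of Theorem 3:* On a periodic input, $e_k$ satisfies a linear recurrence with constant coefficients. If it tends to zero, it does so geometrically, and $W_k$ converges to a vector orthogonal to every window.

Uniform safety therefore excludes cases ii and iii of Theorem 1, so (4.1) and (4.6) hold. Given a carrier, choose $b$ larger than its amplitude and $\mu<\mu^*(b)$. Every trajectory converges to a multiple of $v$, so $\Phi^n\to0$ on $H$. No nearby periodic input causes divergence, so Lemma 3 gives (5.3). Lemma 4 completes the proof. ■

*Corollary:* Let $N\ge7$ and $F(X)=X+\psi(X)JX$. Suppose that $\psi$ is continuous, $|\psi|<1$, $\psi(JX)=\psi(X)$, and $\psi$ is not constant on $\mathcal R$. Then $F$ is safe. Nevertheless, there is a $b$ such that for every sufficiently small $\mu>0$, some exciting input bounded by $b$ makes (2.1) diverge exponentially.

*Proof:* Safety is Theorem 2. Here $P=I$, and $\gamma=(1+\psi)/2$ is not constant. So Step 2 of Lemma 4 shows that (5.3) fails on some carrier. By (4.7), $\Phi=I-\mu M+O(\mu^2)$ contracts $H=v^\perp$ for all small $\mu$. Apply Lemma 3. ■

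One such function is $\psi(X)=1/(2+|X|^2)$. The destabilizing input changes with $\mu$, which is why the test of [1] does not detect it.

### C. Sharpness

**Theorem 4:**

1. If $F(X)=\phi(X)PX$ is bounded on bounded sets, with $\phi>0$ and $P$ symmetric positive definite, then $F$ is uniformly safe.
2. Let $K$ be a compact set disjoint from the closure of $\mathcal R^+\cup\mathcal R^-$. There is an $\epsilon>0$ such that $F(X)=X+G(X)$ is uniformly safe whenever $|G|\le\epsilon1_K$.

*Proof:* Part 1 is standard, since $W\cdot P^{-1}W$ decreases at each step by $\mu\phi\,e_k^2\,(2-\mu X_k\cdot F(X_k))$.

For part 2, $\rho_\pm$ are bounded away from zero on $K$. By (3.4), there is a $C_K$ such that every finitely supported input satisfies

$$\#\{k:X_k\in K\}\,|W|^2\le C_K\sum(W\cdot X_k)^2\qquad\text{for all }W.$$

Take an input bounded by $b$ and divide time into blocks of length $L\ge N$. For a block $I$, let $n_I$ count its windows in $K$, and let $I^*$ be the union of the five blocks centered on $I$. Keep the samples that enter the windows of $I$, and taper the input linearly to zero over $L$ further samples on each side. The preceding bound gives

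$$n_I|W|^2\le2C_K\sum_{I^*}(W\cdot X_k)^2+O(b^2/L)\,|W|^2.$$

Fix $L$ so that the last term is at most $|W|^2/2$. Since $n_I$ is an integer, $n_I|W|^2\le4C_K\sum_{I^*}(W\cdot X_k)^2$.

Take $W$ to be the largest $W_k$ in $I$. On $I^*$, we have $|W_k-W|=O(\mu)\sum_{I^*}|e_j|$. Hence, for small $\mu$,

$$\sum_{k\in I}1_K(X_k)|W_k|^2\le16C_K\sum_{I^*}e_k^2.$$

For small $\mu$ we also have

$$|W_{k+1}|^2-|W_k|^2\le-\mu e_k^2+2\mu\epsilon^21_K(X_k)|W_k|^2.$$

Sum over $0\le k<nL$, bounding the first two and last two blocks directly:

$$|W_{nL}|^2-|W_0|^2\le-\mu(1-160C_K\epsilon^2)\sum e_k^2+O(\mu L)\big(|W_0|^2+|W_{nL}|^2\big).$$

If $160C_K\epsilon^2<1$ and $\mu$ is small, then $\sum e_k^2<\infty$. ■

*Remark:* If $F$ is real analytic away from the origin, (5.1) extends to all $X\ne0$. For such $F$ satisfying a–c with $N\ge7$, uniform safety is therefore equivalent to being a normalized, preconditioned gradient.

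## VI. Examples

In Examples 1–3, assume a, b, and $N\ge6$. Write $j'=N-1-j$, and let $\mathbf e_j$ be the coordinate vectors.

*Example 1 Revisited:* If $F$ is split, then $F^+(X)$ is a nonzero multiple of $PX$ for $X\in\mathcal R^+\cap E^+$ with $|X|=r$. This requires uncountably many directions. So no such quantizer is safe, however large its codebook and whatever its gain.

*Example 2 Revisited:* Off finitely many hyperplanes, $F(X)$ has two zero entries. If $F$ were split, then for $X\in\mathcal R$ with $|X|=r$, it would be a nonzero combination of $Y=PX$ and $JY$. Zeros in positions $i\ne j$ force $y_iy_{j'}=y_jy_{i'}$. Finitely many such quadrics cannot cover an open set. So $F$ is not safe. The same argument applies to any rule satisfying a and b that always skips two or more taps.

*Example 3 Revisited:* If $F$ is safe, then $F(X)$ is a multiple of $X$ for **every** $X$, with no exceptional cone.

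To see this, note that by symmetry $F(X)$ is parallel to $X$ whenever the nonzero entries of $X$ have equal magnitude. Every such $X\in\mathcal R^+\cap E^+$, scaled to norm $r$, is thus an eigenvector of $P$. By (3.5), these include all such symmetric vectors with zero end entries. They also include $\mathbf e_0+\mathbf e_{0'}\pm(\mathbf e_1+\mathbf e_{1'})$, for which $\xi_j=2(1\pm(N-1-2j))$ at even $j$. Hence $P$ is scalar on $E^+$.

Now take $X$ with nonnegative entries, not all equal. Place its two smallest entries at the ends, and place its largest entry opposite any other remaining entry. By (3.5), $X\in\mathcal R^+$. So the entries $f_i$ of $F(X)$ satisfy

$$f_i+f_{i'}=\phi\,(x_i+x_{i'}),\qquad\phi=\textstyle\sum f_i\big/\sum x_i.$$

Changing the sign of one entry outside the chosen pair preserves both (3.5) and the gain. Thus $f_i=\phi x_i$ outside that pair. A second choice of partner for the largest entry gives $F(X)=\phi X$.

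*Example 4 Revisited:* This function satisfies a–c and is split, but the ratio of its two gains is not constant on $\mathcal R$. For $N\ge7$, Theorem 3 shows that it is not uniformly safe.

*Example 5 (Assumption b Is Needed in Theorem 1):* For a finitely supported input, $\sum_kX_k^+(X_k^-)^T=0$, since $R$ commutes with $J$. Hence $Q_k=\sum_{j\le k}X_j^+(X_j^-)^T$ depends only on the latest $N-1$ samples, as one sees by setting all later samples to zero. This defines $Q_k$ for any input, with $Q_k-Q_{k-1}=X_k^+(X_k^-)^T$. Put $S(X_k)=(Q_k+Q_{k-1})/2$ and

$$F(X)=(1+\|S(X)\|^2)X^++X^-+S(X)X^-.$$

This function satisfies a and c. Its matrix $M$ is block triangular with respect to $E^+\oplus E^-$. The last term of $F$ adds $\sum S(X_k)(Q_k-Q_{k-1})^T$ to the $E^+$ block, and the symmetric part of this sum telescopes to zero. So $F$ is safe.

Suppose that $F=P(\phi X+\psi JX)$ on $\mathcal R$ for some invertible $P$. Letting $X^+\to0$ from different directions shows that $F(X)$ is parallel to $PX$ on $\mathcal R^-\cap E^-$. By scaling, the cubic $S(X)X$ would then vanish on $E^-$. But it equals $\mathbf e_0^+$ at $X=\mathbf e_0-\mathbf e_{0'}$.

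## VII. Conclusions

For locally bounded, downhill data functions that commute with reversal, safety on a delay line of at least six taps forces a split structure outside explicit cones. Near the identity, that structure is also sufficient. For continuous, everywhere downhill functions and at least seven taps, a step size chosen from the amplitude alone leaves only the normalized, preconditioned gradient outside the cones. The gap between the two answers comes from a resonance that the eigenvalue test misses.

Shorter filters, functions without reversal symmetry, and discontinuous functions in Theorem 3 are not classified here. An exact test for split functions far from the identity also remains open.
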